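# What a Bayesian Network Knows About Feature Selection: Rankings, Costs and Free Lunches

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsamardinos and Aliferis [13] showed that the graph of a faithful Bayesian network identifies the best feature subset for calibrated prediction, the Markov blanket, when the cost of features only breaks ties. We ask what the graph determines about all the other subsets, among which one must choose once cost matters. For every directed acyclic graph with a binary target, and every nontrivial bounded loss, we show that the rankings of subsets by Bayes risk are, apart from accidental ties, exactly the linear extensions of one graphical order. Boundedness cannot be dropped. We deduce a No Free Lunch theorem for wrappers that know the graph and use the Bayes classifier, and a minimum cut characterization of the subsets that can be optimal under given costs. The same question for a single feature is NP-complete. The results lead to a filter that no other use of the graph can improve.

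## 1 Feature Selection with Costs

The price of measurements is a standard reason for selecting features, yet the Markov blanket takes no account of it. In this section we state the problem with costs and explain what earlier work leaves open.

Tsamardinos and Aliferis (hereafter TA) define a problem, $FSP_2$, in which a subset and a classifier are chosen together, under a metric that may charge for features. Their positive result does not cover the case in which the blanket is too expensive. The solution then need not even meet the blanket, since a common child of two children of the target may summarize both. This suggests our question: *given the graph, how can the feature subsets be ranked, and which subsets and features can occur in a solution?*

Throughout, $G$ is a directed acyclic graph on a binary target $T$ and a set $F$ of $n$ features. Each feature has finitely many values, and $X_S$ denotes the values of $S\subseteq F$. A distribution is *Markov* if it factorizes according to $G$. It is *faithful* if its conditional independences are exactly the $d$-separations of $G$. Like TA we work in the sample limit, where the best classifier for any subset is the Bayes classifier.

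**Definition 1. Risk and gain.** For a loss $\ell(t,d)$, let $H(p)=\inf_d\,[(1-p)\ell(0,d)+p\,\ell(1,d)]$. With $\eta_S=P(T=1\mid X_S)$, the *risk* of $S$ is $R(S)=E\,H(\eta_S)$, and its *gain* is $\Gamma(S)=R(\emptyset)-R(S)$.

Unless stated otherwise, the loss is fixed, bounded and *nontrivial*, meaning that $H$ is not affine. Both losses considered by TA qualify: the 0/1 loss and the squared loss of a predicted probability.

**Definition 2. Feature selection with costs.** Features have positive costs, and $w(S)$ is the total cost of $S$. The *budgeted* problem is to maximize $\Gamma(S)$ over the *affordable* subsets, those whose cost is within a given budget. The *penalized* problem is to maximize $\Gamma(S)-\lambda w(S)$ for a given $\lambda>0$.

Cover and Van Campenhout [3] proved that, when no graph is prescribed, every ranking compatible with inclusion occurs under the 0/1 loss. A graph excludes some rankings. Poh and Horvitz [11] derived comparisons between subsets from $d$-separation, and Bilgic and Getoor [2] used such relations to prune the search. These are sufficient conditions.

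The known completeness theorems concern independence statements [4, 10], or whether one observation can have positive value [14]. They do not say which inequalities between risks can hold together. Krause and Guestrin [7] study the complexity of selection when the probabilities are given. We know of no earlier description of the rankings that a general graph allows.

We use two published facts. Write $\mathrm{An}(U)$ for the ancestors of $U$, including $U$. A graph is *moralized* by joining parents of a common child and dropping directions.

**Fact 1** [8]. Let $U,W,Z$ be disjoint. If $Z$ separates $U$ from $W$ in the moralized subgraph induced by $\mathrm{An}(U\cup W\cup Z)$, then $U$ and $W$ are independent given $Z$ in every Markov distribution.

**Fact 2** [10, Theorem 7]. For fixed finite state spaces of size at least two, Lebesgue-almost every choice of conditional probability tables is faithful.

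## 2 Relevancy and Rankings

In this section we define a graphical order on feature subsets and prove that it is the only constraint on their ranking.

### 2.1 What Is Relevancy for a Pair of Subsets

**Definition 3. Relevancy order.** Let $M_A$ be the moralized subgraph induced by $\mathrm{An}(A\cup\{T\})$. A set $S\subseteq F$ is a *cut for* $A$, written $A\preceq S$, if every path in $M_A$ from $T$ to a member of $A$ contains a member of $S$. The last vertex of the path counts.

In particular, $A\subseteq S$ implies $A\preceq S$. The next statement combines the rule of [11] with the fact that extra features never hurt.

**Proposition 1.** *Let $A\preceq S$ and $Z=S\cap\mathrm{An}(A\cup\{T\})$. In every Markov distribution, $\eta_{A\cup Z}=\eta_Z$ and $\Gamma(A)\le\Gamma(S)$.*

*Proof.* The set $Z$ separates $T$ from $A\setminus Z$ in $M_A$, so Fact 1 gives the first claim. Since $H$ is concave, $R(S)\le R(Z)=R(A\cup Z)\le R(A)$. $\square$

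One might expect further constraints, in which the outcome of one comparison forces the outcome of another. For the logarithmic loss, which is unbounded, such constraints exist.

**Proposition 2.** *Under the logarithmic loss, some rankings compatible with $\preceq$ are impossible on the graph with edges $U\to T$, $W\to T$ and $T\to C$.*

*Proof.* Here $\preceq$ is inclusion, and the gain is mutual information. As $U$ and $W$ are independent, $I(T;U,W)\ge I(T;U)+I(T;W)$. As $U$ and $C$ are independent given $T$, $I(T;U,C)\le I(T;U)+I(T;C)$. So if $\{W\}$ beats $\{C\}$, then $\{U,W\}$ beats $\{U,C\}$. $\square$

### 2.2 There Are No Further Constraints for Bounded Losses

For each subset $A$ we first build a signal that $A$ can read and that no $S$ with $A\not\preceq S$ can read. We then make all these signals act through one binary target without interfering.

**Definition 4. Code.** A *code* consists of finitely many finite-valued *coins*, each located at a feature and independent under a law $Q$. The value of each feature is a function of its own coins and of the values of its parents other than $T$.

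A coin need not be visible in the value of its feature. A quantity is *forwarded* along a directed path avoiding $T$ by including it in the value of every vertex on the path. Codes are *juxtaposed* by using independent coins and forming tuples of values.

**Definition 5. Sites.** A *child site* of $A$ is a child of $T$ in $\mathrm{An}(A)$. An *upper site* is a feature in $\mathrm{An}(T)$ with a directed path to $A$ that avoids $T$, possibly of length zero. The set $J_A$ consists of all child sites, together with one upper site if there is any.

The first lemma adapts the parity constructions familiar from completeness proofs [4, 14] and from additive secret sharing.

**Lemma 1.** *Let $A\not\preceq S$. Over $\mathbb Z$ or $\mathbb Z_q$, there is a code with a linear function $\Lambda$ of its coins such that:*

*(a) $\Lambda$ is a function of $X_A$.*

*(b) $\Lambda=Y+N$. Here $Y$ is a function of the values of the parents of $T$, and is zero if $A$ has no upper site. The term $N$ is zero or a coin located at a child site.*

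*(c) Adding the same element $g$ to all coins leaves $X_S$ unchanged and adds $g$ to $\Lambda$.*

*In particular, $J_A$ is nonempty.*

*Proof.* Take a simple path $T,v_1,\dots,v_k$ in $M_A$ that avoids $S$ and has $v_k\in A$. Locate a coin $\xi_i$ at $v_i$ and include it in the value of $v_i$. For $1\le i<k$, choose a vertex $z_i$ of $M_A$ such that each of $v_i,v_{i+1}$ is either $z_i$ or a parent of $z_i$.

If $v_1$ is a parent or child of $T$, put $s=1$. Otherwise $v_1$ and $T$ have a common child $z_0$ in $M_A$. In that case put $s=0$ and locate a coin $\xi_0$ at $z_0$, without including it in the value.

For $s\le i<k$, let $d_i=\xi_i-\xi_{i+1}$. Call $i$ *upper* if $z_i\in\mathrm{An}(T)$. For upper $i$ we make $d_i$ computable from the parents of $T$. This is automatic if $z_i=T$, and otherwise we forward $d_i$ from $z_i$. For the remaining $i$, the vertex $z_i$ lies in $\mathrm{An}(A)\setminus\mathrm{An}(T)$, and we forward $d_i$ from $z_i$ to $A$. Define
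$$\Lambda=\xi_s-\sum_{i\text{ upper}}d_i=\xi_k+\sum_{i\text{ not upper}}d_i .$$
The second expression gives (a). Members of $S$ hold only differences, which gives (c).

For (b), use the first expression. If $v_1$ is a parent of $T$, take $N=0$. Otherwise take $N=\xi_s$. This coin is located at a child of $T$ in $M_A$, which is a child site by acyclicity. The remainder $Y$ has a term only if some $v_j$ is an ancestor of $T$. For the largest such $j$, either $j=k$ or $j$ is not upper. In both cases $v_j$ is an upper site. $\square$

**Lemma 2.** *Let $A\not\preceq\emptyset$ and $0<\delta<1$. There is a code with nonnegative factors $h_j$, $j\in J_A$, as follows. The factor of a child site depends on the coins located there, and the factor of the upper site depends on the values of the parents of $T$. The product $K=\prod_j h_j$ is a function of $X_A$ with $E_QK>0$. Writing $P^*$ for the law with density $K/E_QK$ and $K_S=E_Q[K\mid X_S]$, we have:*

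*(i) $P^*(K_S>\delta)\le\delta$ for every $S$ with $A\not\preceq S$.*

*(ii) If $A$ has a child site, then $P^*(K\ge1/\delta)\ge1-\delta$. Otherwise $K$ takes values in $\{0,1\}$.*

*Proof.* Juxtapose the codes of Lemma 1, one for each $S$ with $A\not\preceq S$, and call their functions $\Lambda_S$.

If $A$ has no child site, use uniform coins in $\mathbb Z_q$ with $q\ge1/\delta$. Let $K$ indicate that all the $\Lambda_S$ vanish. By (a) and (b) it has the required form. By (c), $\Lambda_S$ is uniform given $X_S$, so $K_S\le1/q$.

If $A$ has a child site, work over $\mathbb Z$ with coins uniform on $\{0,1\}$. Let $L$ be proportional to $2^{\sum_S\Lambda_S}$, with $E_QL=1$. It is a function of $X_A$, and it factorizes as required by (b). If $A\not\preceq S$, it is not a function of $X_S$: changing all coins of the code for $S$ from 0 to 1 doubles $L$ and preserves $X_S$. With $L_S=E_Q[L\mid X_S]$, strict convexity therefore provides a number $\tau$ such that, for all these $S$,
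$$E_Q[L\log L_S]=E_Q[L_S\log L_S]<\tau<E_Q[L\log L].$$

We amplify the gap as in Stein's lemma. Juxtapose $r$ copies and set $K=e^{-r\tau}\prod_iL^{(i)}$, so that $K_S=e^{-r\tau}\prod_iL_S^{(i)}$. Under $P^*$ the copies are independent, each with density $L$. The law of large numbers gives (i) and (ii) for large $r$. $\square$

**Theorem 1.** *Let $c_A\ge0$ be given for all $A\subseteq F$, with $c_A=0$ whenever $A\preceq\emptyset$. For every $\zeta>0$, there are $\beta>0$ and a strictly positive faithful distribution such that*
$$\Big|\,\Gamma(S)/\beta-\sum_{A\preceq S}c_A\Big|<\zeta\qquad\text{for all }S\subseteq F.$$
*For finitely many vectors $c$, the same $\beta$ can be used.*

*Proof.* **The loss.** As the loss is bounded, $H$ is concave and Lipschitz. The function $\psi(p)=H(0)+H'(0^+)p-H(p)$ is therefore convex, continuous and nondecreasing, with $\psi(0)=0$ and $\psi(p)=o(p)$ at zero. Nontriviality gives $\psi(1)>0$, and we rescale the loss so that $\psi(1)=1$. Then $\rho(p)=\psi(p)/p$ is continuous and nondecreasing, from $\rho(0)=0$ to $\rho(1)=1$. Put
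$$\Psi(S)=E\,\psi(\eta_S)=E[T\rho(\eta_S)].$$
Since $\Gamma(S)=\Psi(S)-\Psi(\emptyset)$, it suffices to estimate $\Psi$.

**Flags.** For each $A\not\preceq\emptyset$, introduce a block of *flags* $E_A=\{(A,j):j\in J_A\}$. Choose weights $a_e>0$ such that a set $D$ of flags has total weight $a(D)=1$ exactly when it is a block. A generic choice with unit sum on each block works. Indeed, if $D$ is a union of blocks, then $a(D)$ counts them, and otherwise $a(D)$ is a nonconstant affine function of the choice.

Let $\alpha$ be the least positive value of $1-a(D)$. For small $\varepsilon>0$, put
$$\mu=\varepsilon+\sqrt{\rho(\varepsilon^{\alpha/2})},\qquad\beta=\varepsilon\mu .$$
As $\varepsilon\to0$, we have $\mu\to0$ and $\rho(\varepsilon^{\alpha/2})=o(\mu)$. These choices do not depend on $c$. From now on we discard all $A$ with $c_A=0$.

Fix $0<\delta<4^{-n}$. Asymptotic notation below refers to $\varepsilon\to0$ with $\delta$ fixed. Juxtapose the codes of Lemma 2, writing $K_A$, $K_{A,S}$, $P_A^*$ and $h_e$ for their ingredients.

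Make each flag $e=(A,j)$ an additional binary coin at $j$. Under $Q$ it is *raised* with probability $\kappa_e\beta^{a_e}$, where the positive constants satisfy $\prod_{e\in E_A}\kappa_e=c_A/E_QK_A$. Forward the flag to $A$. If $j$ is the upper site, forward it also to a parent of $T$.

**The network.** Let $t_e=\varepsilon^{-a_e}h_e$. Given its parents, $T$ equals 1 with probability
$$p=\min\Big\{1,\ \varepsilon\prod_{e\text{ raised at an upper site}}t_e\Big\}.$$
Coins are drawn from $Q$, with one exception. When $T=1$, for each flag $e=(A,j)$ at a child site, we draw that flag jointly with the coins of $A$'s code located at $j$. Their density relative to $Q$ is $t_e$ if the flag is raised, and a normalizing constant $b_e$ if it is not. These draws are independent of each other. The raised part has mass $O(\mu^{a_e})$, so this is a valid law for small $\varepsilon$, and $b_e\to1$.

Each variable is generated from its parents and fresh randomness, so the distribution is Markov. If $\omega$ lists all coins, then $P(T=t,\omega)=f_t(\omega)Q(\omega)$, where
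$$f_0=1-p,\qquad f_1=p\prod_{e\text{ raised}}t_e\prod_{e\text{ not raised}}b_e ,$$
and both products run over flags at child sites.

Let $D$ be the set of raised flags. We have $Q(D)=O(\beta^{a(D)})$ and $f_1=O(\varepsilon^{1-a(D)})$, and hence $P(T=1,D)=O(\varepsilon\mu^{a(D)})$. There are three cases.

1. If $a(D)>1$, then $P(D)\le Q(D)+P(T=1,D)=o(\beta)$.

2. If $a(D)<1$, then $P(T=1,D)=O(\varepsilon)$. Both $p$ and $f_1$ are $O(\varepsilon^\alpha)$, so $P(T=1\mid\omega)\le\varepsilon^{\alpha/2}$ for small $\varepsilon$.

3. If $D=E_A$, then $f_1=bK_A$ for a constant $b\to1$. To see this, note that $p\to0$ if $A$ has a child site and $p=K_A$ otherwise, so the truncation at 1 has no effect. In both situations $f_0+f_1\ge1-o(1)$. Moreover $P(T=1,D=E_A)=(c_A+o(1))\beta$, and given this event the coins of $A$'s code have law $P_A^*$.

**Upper bound.** Let $\eta'=P(T=1\mid X_S,D)$. By convexity, $\Psi(S)\le E\,\psi(\eta')=E[T\rho(\eta')]$. Case 1 contributes $o(\beta)$. Case 2 contributes $O(\varepsilon)\rho(\varepsilon^{\alpha/2})=o(\beta)$. Each block $E_A$ contributes at most $(c_A+o(1))\beta$.

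The codes and flags are independent under $Q$. So on $D=E_A$, for small $\varepsilon$,
$$\eta'=\frac{E_Q[f_1\mid X_S,D]}{E_Q[f_0+f_1\mid X_S,D]}\le2K_{A,S}.$$
Applying Lemma 2(i) to the blocks with $A\not\preceq S$ gives
$$\Psi(S)/\beta\le\sum_{A\preceq S}c_A+(\rho(2\delta)+\delta)\sum_Ac_A+o(1).\tag{1}$$

**Lower bound.** Let $B_A$ be the event that all flags of $E_A$ are raised and $K_A\ge1/\delta$. If $A$ has no child site, replace the last condition by $K_A=1$. This event is determined by $X_A$. On $B_A\cap\{D=E_A\}$ we have $f_0\le\delta K_A$, and proper supersets of $E_A$ fall under case 1. Together with Lemma 2(ii), this gives
$$P(B_A,\,D=E_A)\ge((1-\delta)c_A-o(1))\beta,\qquad P(T=0,\,B_A)\le(\delta c_A+o(1))\beta .$$

For $A\preceq S$, take $Z$ from Proposition 1 and let $B_A'=\{\eta_Z>1-\sqrt\delta\}$. The event $B_A\setminus B_A'$ is determined by $X_{A\cup Z}$, and on it $1-\eta_{A\cup Z}=1-\eta_Z\ge\sqrt\delta$. Therefore
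$$P(B_A\setminus B_A')\le P(T=0,B_A)/\sqrt\delta\le(\sqrt\delta\,c_A+o(1))\beta .$$

The event $B=\bigcup_{A\preceq S}B_A'$ is determined by $X_S$, and
$$P(T=0,B)\le\sum_{A\preceq S}\sqrt\delta\,P(B_A')\le2^n\sqrt\delta\,P(B).$$
Jensen's inequality on $B$ gives $\Psi(S)\ge P(B)\,\psi(1-2^n\sqrt\delta)$. Since the events $\{D=E_A\}$ are disjoint,
$$\Psi(S)/\beta\ge\psi(1-2^n\sqrt\delta)\,(1-\delta-\sqrt\delta)\sum_{A\preceq S}c_A-o(1).\tag{2}$$

**Faithfulness.** Choose $\delta$ small, and then $\varepsilon$ small. By (1) and (2), every $\Psi(S)/\beta$ is within $\zeta/3$ of $\sum_{A\preceq S}c_A$, a sum that vanishes for $S=\emptyset$. One choice serves finitely many $c$.

Pad each state space to at least two values. Gains are continuous in the conditional probability tables. By Fact 2, a small perturbation makes the distribution strictly positive and faithful while preserving the required strict inequalities. $\square$

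**Theorem 2.** *Let $r$ be an integer function on subsets such that $A\preceq S$ implies $r(A)\le r(S)$. Then some strictly positive faithful distribution has $\Gamma(A)<\Gamma(S)$ whenever $r(A)<r(S)$. Moreover, $A\preceq S$ holds if and only if $\Gamma(A)\le\Gamma(S)$ in every faithful distribution.*

*Proof.* Put $c_A=2^{(n+1)r(A)}$ for $A\not\preceq\emptyset$, and $c_A=0$ otherwise. If $r(A)<r(S)$, then $S\not\preceq\emptyset$, because $r(\emptyset)\le r(A)$. Hence
$$\sum_{B\preceq A}c_B\le2^n\,2^{(n+1)r(A)}<c_S\le\sum_{B\preceq S}c_B ,$$
and Theorem 1 applies with small $\zeta$.

For the second claim, Proposition 1 gives one direction. If $A\not\preceq S$, then $A\not\preceq\emptyset$, and Theorem 1 with $c$ the indicator of $A$ gives $\Gamma(A)>\Gamma(S)$. $\square$

The second claim shows that $\preceq$ is transitive. Call $A$ and $S$ *equivalent* if $A\preceq S\preceq A$. Equivalent subsets always tie. By Theorem 2, *the possible rankings with no other ties are exactly the linear extensions of $\preceq$ on the equivalence classes.* For a complete graph the order is inclusion, as in [3].

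## 3 A No Free Lunch Theorem for Faithful Networks

In this section we show that once the order has been used, nothing is left for a search heuristic to exploit.

The theorem of Wolpert and Macready [15] concerns an objective drawn uniformly from all functions between two finite sets. It says that all non-repeating searches observe the same distribution of value sequences. TA apply it to wrappers by letting the metric or the classifier be arbitrary. Here the graph and the loss are fixed, and the classifier is optimal.

**Definition 6. Candidates.** Given costs and a budget, choose one affordable representative from each class that is maximal among affordable subsets. These representatives form the set $\mathcal C$ of *candidates*.

By Proposition 1, some candidate always solves the budgeted problem. Assume $|\mathcal C|\ge2$.

**Theorem 3.** *For every positive integer $m$ and every $0<\zeta<1/2$, there are $\beta>0$ and an integer function $g$, zero on affordable subsets, with the following property. For every $f:\mathcal C\to\{0,\dots,m\}$, there is a faithful distribution in which $\Gamma(S)/\beta$ is within $\zeta$ of $f(A)$ if $S$ is equivalent to a candidate $A$, and within $\zeta$ of $g(S)$ for every other $S\subseteq F$.*

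*Proof.* Work with one representative of each equivalence class, and extend $f$ by zero. Define integers recursively by $c_S^f=f(S)-\sum_{A\prec S}c_A^f$, so that $\sum_{A\preceq S}c_A^f=f(S)$.

Let $\mathcal U$ be the set of classes strictly above some candidate. Candidates are incomparable, so $c^f$ equals $f$ on $\mathcal C$ and vanishes outside $\mathcal C\cup\mathcal U$. In particular it vanishes on the class of $\emptyset$.

Add to $c^f$, on $\mathcal U$, one integer $M$ large enough to make it nonnegative for every $f$. Apply Theorem 1 to these finitely many vectors, and put $g(S)=M\,|\{B\in\mathcal U:B\preceq S\}|$. By maximality of the candidates, $g$ vanishes on affordable subsets. $\square$

Consider a wrapper that reads gains rounded to the nearest multiple of $\beta$. Every objective function on $\mathcal C$ occurs, so the No Free Lunch theorem applies. Evaluating a subset that is not equivalent to a candidate reveals nothing about $f$. This includes the unaffordable subsets used by backward elimination and by branch and bound.

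Approximation is no easier. Let $f$ indicate a uniformly random candidate. Until the wrapper evaluates that class, the answers do not depend on which candidate it is. With $q$ evaluations and one output, the wrapper names that class with probability at most $(q+1)/|\mathcal C|$. Any other affordable output achieves less than a fraction $\zeta/(1-\zeta)$ of the optimal gain.

## 4 Consequences for Filter and Wrapper Design

Theorems 2 and 3 divide the work between the two approaches. A filter that knows the graph can reduce the problem to $\mathcal C$, and it cannot safely discard any candidate class. In the worst case a wrapper must then search $\mathcal C$ exhaustively.

A small blanket gives no protection. Let $T$ have $k+1$ children, let every other feature be a child of all of them, and use unit costs. With budget $k+1$, the blanket is a solution. With budget $k$, each of the $\binom{n-k-1}{k}$ sets of $k$ grandchildren is a candidate, because a cut omitting one of its members must contain all the children. Any one of these sets can be optimal while every other affordable subset achieves an arbitrarily small fraction of its gain.

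These are worst-case statements. Our distributions have large state spaces, a rare positive class and small gains. Bounds on any of these may restore structure that a heuristic could use. By Proposition 2, so may a change to the logarithmic loss.

## 5 Subsets and Features That Occur in Solutions

In this section we identify the possible solutions and relate them to the relevancy of Kohavi and John [6]. Lee and Bareinboim [9] study an analogous notion of possible optimality for interventions.

**Definition 7. Admissibility.** A subset $A$ is *admissible* for costs $w$ if every cut for $A$, other than $A$ itself, costs more than $A$. A feature is *$w$-relevant* if it belongs to an admissible subset.

**Theorem 4.** *A subset is admissible if and only if it is the unique solution of the budgeted problem for some faithful distribution and some budget. The same holds for the penalized problem, with some $\lambda>0$. Admissibility can be tested in polynomial time.*

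*Proof.* By Proposition 1, an inadmissible subset is never the unique solution. The empty set is the unique solution for budget zero or for large $\lambda$.

If $A\ne\emptyset$ is admissible, then $A\not\preceq\emptyset$. By Theorem 1 we can make $\Gamma(S)/\beta$ arbitrarily close to 1 on the cuts for $A$, and to 0 elsewhere. As $A$ is the unique cheapest cut, it is then the unique solution for budget $w(A)$, and also for $\lambda=\beta/(2w(F))$.

A set $S\ne A$ with $w(S)\le w(A)$ omits some $a\in A$. It therefore suffices to find, for each $a\in A$, the cheapest cut omitting $a$, if there is one. Each of these is a minimum vertex cut computation. $\square$

TA prove that, in a faithful network, the strongly relevant features of [6] form the blanket $MB(T)$. They also prove that the strongly or weakly relevant features are those connected to $T$. Both classes have an interpretation in terms of costs.

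**Theorem 5.** *A feature $v$ is $w$-relevant for every $w$ if and only if $v\in MB(T)$. It is $w$-relevant for some $w$ if and only if it is connected to $T$ in $G$.*

*Proof.* Every neighbor of $T$ in any $M_A$ lies in $MB(T)$, so $MB(T)$ is a cut for every $A$. Conversely, each member of $MB(T)$ is adjacent to $T$ in $M_{MB(T)}$, so every cut for $MB(T)$ contains it. Thus the blanket is always admissible, while an outside feature costing more than the blanket is not $w$-relevant.

If $v$ is not connected to $T$, then $A\preceq A\setminus\{v\}$ for every $A$. Otherwise take a path from $T$ to $v$, and let $A$ consist of $v$ and the colliders of the path. The non-colliders form a path in $M_A$, so $A\not\preceq A\setminus\{v\}$.

Choose a minimal $A'\subseteq A$ with $A\preceq A'$. It contains $v$, and by transitivity none of its proper subsets is a cut for $A'$. Costs of 1 on $A'$ and $n+1$ elsewhere make it admissible. $\square$

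Both conditions can be checked in linear time. For one given cost vector, the situation is different.

**Theorem 6.** *Deciding whether a feature is $w$-relevant is NP-complete, even for unit costs.*

*Proof.* Membership in NP follows from Theorem 4. We reduce from the NP-complete Set Cover problem [5], which asks whether at most $k$ of the sets $\Sigma_1,\dots,\Sigma_q$ cover $\{1,\dots,m\}$. The graph has the following vertices.

- $T$ has children $y_1,\dots,y_h$, where $h=m+k+2$. We write $u_0=y_1$.
- The vertices $u_1,\dots,u_m$ and $x_1,\dots,x_m$ have no parents.
- For each element $i$, a sink $z_i$ has parents $u_{i-1}$, $u_i$ and $x_i$.
- For each set $\Sigma_j$, a sink $s_j$ has as parents all the $y$'s and all $x_i$ with $i\in\Sigma_j$.
- The queried feature $v$ is a sink with parents $y_2$ and $u_m$.

A sink belongs to $M_A$, and causes its parents to be joined there, only if it belongs to $A$.

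Suppose $J$ indexes a cover with $|J|\le k$. Let $A=\{v,z_1,\dots,z_m\}\cup\{s_j:j\in J\}$. In $M_A$ every $x_i$ is adjacent to every $y$. Consider the path $T,y_2,v$, the paths $T,y,x_i,z_i$, and the paths $T,y,s_j$ for $j\in J$, using distinct vertices $y$ from $y_3,\dots,y_h$.

Each $a\in A$ has one further path, which meets the others only at $T$ and $a$. According to the type of $a$, it is $T,y_1,s_j$, or $T,u_0,\dots,u_{i-1},z_i$, or $T,u_0,\dots,u_m,v$. A cut omitting $a$ therefore has at least $|A|+1$ vertices, and $A$ is admissible.

Conversely, let $A$ be admissible and contain $v$. The $y$'s form a cut different from $A$, so $|A|\le m+k+1$. Let $\Omega$ be any set of features in $M_A$ that contains $v$ and no $y$, and let $\partial\Omega$ be its set of outside neighbors in $M_A$. Then $(A\setminus\Omega)\cup\partial\Omega$ is a cut omitting $v$. Hence
$$|\partial\Omega|>|A\cap\Omega|.\tag{3}$$

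Suppose some $z_i$ is not in $A$, and take the largest such $i$. The set $\Omega=\{v,u_i,\dots,u_m,z_{i+1},\dots,z_m\}$ has $\partial\Omega=\{y_2,x_{i+1},\dots,x_m\}$. This has $m-i+1$ members and $A\cap\Omega$ has at least as many, contradicting (3). So $A$ contains every $z_i$.

Suppose an element $i$ lies in no $\Sigma_j$ with $s_j\in A$. The set $\Omega=\{v,u_1,\dots,u_m,z_1,\dots,z_m,x_i\}$ has $\partial\Omega=\{y_1,y_2\}\cup\{x_l:l\ne i\}$. This has $m+1$ members, which again contradicts (3). So the $s_j$ in $A$ form a cover, and there are at most $|A|-m-1\le k$ of them. $\square$

TA argue that relevancy should be attached to subsets and not to single features. Theorems 4 and 6 give a computational reason to agree.

## 6 An Optimal Graphical Filter

We now give a filter that improves any proposed subset as far as the graph allows. Flows have been used to find minimum $d$-separators [1]. Our inner step, the minimum cut closest to the outcome, is the one Smucler and Rotnitzky [12] use for adjustment sets.

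For a cut $Z$, let $C(Z)$ be the component of $T$ in $M_A-Z$. One maximum flow computation yields a cheapest cut for which $C(Z)$ is minimal under inclusion.

```
Input: graph G, target T, costs w, subset A
Repeat
    Z = a cheapest cut for A with C(Z) minimal
    If Z = A, return A
    A = Z
End Repeat
```

Figure 1: The closest cut filter.

**Theorem 7.** *The filter stops after at most $n+2$ iterations. Its output costs no more than its input, and has at least the same gain in every Markov distribution. Moreover, in some faithful distribution the output strictly beats every other subset of no greater cost.*

*Proof.* Each iteration has $A\preceq Z$ and $w(Z)\le w(A)$, which gives the second claim.

Since costs are positive, every cheapest cut is the set of outside neighbors of its component. Suppose $Z'$ meets all paths from $T$ to $Z$ in $M_A$, and $w(Z')\le w(Z)$. Then $Z'$ is also a cheapest cut for $A$. Its component avoids $Z$, so $C(Z')\subseteq C(Z)$. Minimality gives $C(Z')=C(Z)$, and hence $Z'=Z$.

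Consequently, if $M_Z=M_A$, then $Z$ is admissible and is returned by the next iteration at the latest. Otherwise $M_Z$ has fewer vertices than $M_A$, which can happen at most $n$ times. The last claim follows from Theorem 4. $\square$

## 7 Conclusions

For a binary target and a nontrivial bounded loss, the graph of a faithful network constrains the ranking of feature subsets through the cut order and in no other way. The Markov blanket is at the top of this order. Below it, the order identifies the subsets that can be optimal under costs, and among the maximal affordable ones wrappers have no free lunch. Recognizing a possibly optimal subset takes polynomial time, whereas recognizing a feature that belongs to one is NP-complete. We leave open the description of the rankings under the logarithmic loss, where further constraints exist, and for features with a bounded number of values.
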